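\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A short convergence proof for distributed proximal minimization over time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Margellos, Falsone, Garatti and Prandini proved that agents with different convex objectives and constraint sets converge to a common optimizer if they alternate averaging over a time-varying network with local proximal steps. We give a short proof of their theorem under the original assumptions. Each proximal step is read as penalizing the distances to the individual neighbors, instead of the distance to their average. Strong convexity then bounds the diameter of the set of all iterates produced during one communication period. This leads to a single recursion that gives both consensus and convergence. No products of stochastic matrices, mixing estimates or auxiliary averaged sequences are needed.
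\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{any} distributed optimization methods alternate between two operations: each agent averages the estimates it receives, and then improves the result using its private objective and constraints. Such methods are hardest to analyze when the constraint sets differ and the network changes with time. The local steps then keep pulling the agents apart, and the average of their estimates need not be feasible. For local steps of proximal type, Margellos, Falsone, Garatti and Prandini \cite[Theorem~1]{MFGP} showed that all estimates nevertheless converge to one minimizer of the centralized problem.

\subsection{Contributions of this work}

We reprove that theorem in full by a shorter route. The proof in \cite{MFGP} treats the algorithm as a perturbed linear consensus iteration. It expands the iterates through products of the weight matrices, imports a geometric mixing bound for these products \cite{NO}, and estimates the resulting convolutions of perturbations with step sizes. It also follows two auxiliary sequences, the network average and a feasible correction of it. This takes five lemmas, two propositions and an intermediate theorem.

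The need for a separate consensus analysis comes from one step, in the proof of \cite[Lemma~5]{MFGP}, where Jensen's inequality discards the decrease produced by averaging. We keep this decrease by writing the proximal penalty as a sum over neighbors. The descent inequality then contains $\|x_i(k+1)-x_j(k)\|^2$ whenever agent $i$ uses the estimate of agent $j$ at time $k$. These are the squared edge lengths of a graph on agent--time pairs, and over one communication period that graph is connected. Agreement among the agents therefore follows from the Cauchy--Schwarz inequality along a path.

The proof consists of three lemmas of a few lines each and one recursion. It uses no result from consensus theory. Beyond elementary facts, it quotes only the sum rule for subdifferentials, and the Appendix shows how to avoid even that. It also shows that compactness of the constraint sets and monotonicity of the step sizes can be dropped (Remark~\ref{rem:general}).

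\subsection{Related work}

The analysis through matrix products was developed for subgradient methods in \cite{NO}, and for constrained problems in \cite{NOP}. To our knowledge, it has remained the standard approach to diminishing-step methods with different constraint sets. Romao \emph{et al.} \cite{RMNP} adapt the proof of \cite{MFGP} to a subgradient averaging scheme. Mai and Abed \cite{MA} relax the conditions on the sets for a projected subgradient method on a fixed graph, and again convolve projection errors with a geometric mixing bound. Other later work on proximal methods concerns a common constraint set \cite{LFX}, a constant step size on a fixed graph \cite{Choi}, or an algorithm with additional tracking variables \cite{FP}.

The closest precedents for our argument concern consensus without objective functions. Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT} compute the exact decrease of a quadratic Lyapunov function under doubly stochastic averaging and add it up over a communication period. Both ideas are used here. Their lower bound on the decrease sorts scalar values and relies on each update being a convex combination of earlier values, which fails for proximal steps. Nedi\'c and Liu \cite{NL} apply the Lyapunov approach to projected consensus. Table~\ref{tab:lit} summarizes the comparison.

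Our other tools are also standard. They are the three-point inequality for proximal steps \cite{CT}, the path argument for Poincar\'e inequalities \cite{DS}, the multiplier bound on the cost of an infeasible point (as in \cite[Appendix~A]{Boyd}), and the quasi-Fej\'er argument for convergence \cite{Combettes}. Reading averaging as a quadratic penalty on disagreement is familiar for fixed graphs \cite{YLY,Choi}. What we add is to measure the decrease on the agent--time graph. A single diameter then controls the disagreement, the motion within a period, and the amount by which the agents' total cost can fall below the optimum.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{|l|c|c|}
\hline
 & matrix products & quadratic decrease\\
\hline\hline
averaging only & \cite{NO} & \cite{NOOT}\\
\hline
constraints, no objective & \cite{NOP} & \cite{NL}\\
\hline
constraints and objectives & \cite{NOP,MFGP,RMNP,MA} & this paper\\
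\hline
\end{tabular}
\medskip
\caption{How related analyses establish consensus.}
\label{tab:lit}
\end{table}

\subsection{Structure of the paper}

Section~\ref{sec:setup} recalls the problem, the algorithm and the theorem. Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:conclusion} concludes. The Appendix gives an optional second proof of one lemma.

\subsection*{Notation}

The norm $\|\cdot\|$ is Euclidean, and $\diam S=\sup_{u,w\in S}\|u-w\|$. The indices $i,j$ always range over $\{1,\dots,m\}$. For a convex function $h:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, $\dom h$ is the set where $h$ is finite. The subdifferential $\partial h(x)$ consists of the vectors $g$ such that $h(u)\ge h(x)+g^\top(u-x)$ for all $u$. Results of \cite{MFGP} are numbered as in its arXiv version.

\section{Distributed proximal minimization}\label{sec:setup}

\subsection{Problem set-up}

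Each of $m$ agents holds a function $f_i:\mathbb{R}^n\to\mathbb{R}$ and a set $X_i\subseteq\mathbb{R}^n$. Together they seek to solve
\begin{equation}
\mathcal{P}:\quad \min_{x\in X}\ \sum_i f_i(x),\qquad X=\bigcap_i X_i .
\end{equation}
The six assumptions in this section are those of \cite{MFGP}, in the same order.

\begin{assumption}[Convexity]\label{ass:convex}
All functions $f_i$ and all sets $X_i$ are convex.
\end{assumption}

\subsection{The algorithm}

Algorithm~\ref{alg:main} is the method of \cite{MFGP}. Here $a^i_j(k)\ge0$ is the weight that agent $i$ gives to agent $j$ at time $k$, and $c(k)>0$ is a step size.

\begin{algorithm}[t]
\caption{Distributed proximal minimization \cite{MFGP}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Each agent $i$ picks $x_i(0)\in X_i$.
\FOR{$k=0,1,2,\dots$ and all $i$ in parallel}
\STATE $z_i(k)=\sum_j a^i_j(k)\,x_j(k)$
\STATE $x_i(k+1)=\arg\min\limits_{u\in X_i}\ f_i(u)+\frac{1}{2c(k)}\|u-z_i(k)\|^2$
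\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $E_k=\{(j,i):a^i_j(k)>0\}$, and let $E_\infty$ be the set of pairs that lie in $E_k$ for infinitely many $k$.

\begin{assumption}[Connectivity]\label{ass:network}
The directed graph on $\{1,\dots,m\}$ with edge set $E_\infty$ is strongly connected. For some integer $T\ge1$ and all $k\ge0$, $E_\infty\subseteq E_k\cup\dots\cup E_{k+T-1}$.
\end{assumption}

\subsection{Further assumptions}

\begin{assumption}[Compactness]\label{ass:compact}
All sets $X_i$ are compact.
\end{assumption}

\begin{assumption}[Interior point]\label{ass:interior}
The set $X$ contains an open ball, with center $\bar x$ and radius $\rho>0$.
\end{assumption}

\begin{assumption}[Step sizes]\label{ass:steps}
The positive sequence $c(k)$ is non-increasing, with $\sum_k c(k)=\infty$ and $\sum_k c(k)^2<\infty$.
\end{assumption}

\begin{assumption}[Weights]\label{ass:weights}
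At every time $k$, $\sum_j a^i_j(k)=1$ for all $i$ and $\sum_i a^i_j(k)=1$ for all $j$. All diagonal weights $a^i_i(k)$, and all other nonzero weights, are at least some fixed $\eta\in(0,1)$.
\end{assumption}

Convex functions on $\mathbb{R}^n$ are continuous. Hence $\mathcal{P}$ has a finite optimal value $f^*$ and a nonempty set of minimizers $X^*$. The local problems in Algorithm~\ref{alg:main} are strongly convex, and each has exactly one solution.

\subsection{Statement of the main result}

\begin{thm}[{\cite[Theorem~1]{MFGP}}]\label{thm:main}
Under Assumptions~\ref{ass:convex}--\ref{ass:weights}, there is a point $\hat x\in X^*$ such that the iterates of Algorithm~\ref{alg:main} satisfy $\lim_{k\to\infty}x_i(k)=\hat x$ for every $i$.
\end{thm}

\section{Convergence analysis and proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assumptions~\ref{ass:convex}--\ref{ass:weights} are in force throughout. Define
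\begin{align*}
V_k(y)&=\sum_i\|x_i(k)-y\|^2,\\
G_k&=\sum_i f_i(x_i(k))-f^*,\\
W_k&=\sum_{i,j}a^i_j(k)\,\|x_i(k+1)-x_j(k)\|^2 .
\end{align*}
The gap $G_k$ can be negative, since the agents evaluate their objectives at different points. We split time into the periods $I_\ell=\{\ell T,\dots,(\ell+1)T-1\}$, $\ell\ge0$, and set
\[
D_\ell=\diam\{x_i(k):\ 1\le i\le m,\ \ \ell T\le k\le(\ell+1)T\}.
\]

\subsection{Preparatory results}

The first lemma is the descent inequality, with the decrease due to averaging included in $W_k$.

\begin{lemma}\label{lem:descent}
For all $y\in X^*$ and $k\ge0$,
\begin{equation}\label{eq:descent}
V_{k+1}(y)+W_k+2c(k)G_{k+1}\le V_k(y).
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
\phi_i(u)=2c(k)f_i(u)+\sum_j a^i_j(k)\|u-x_j(k)\|^2 .
\]
Since $\sum_j a^i_j(k)=1$, the last sum differs from $\|u-z_i(k)\|^2$ by a constant. So $p=x_i(k+1)$ minimizes $\phi_i$ over $X_i$, and $\phi_i-\|\cdot\|^2$ is convex. For $t\in(0,1)$ it follows that
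\begin{align*}
\phi_i(p)&\le\phi_i\big((1-t)p+ty\big)\\
&\le(1-t)\phi_i(p)+t\phi_i(y)-t(1-t)\|p-y\|^2 .
\end{align*}
Subtracting $(1-t)\phi_i(p)$, dividing by $t$ and letting $t\to0$ gives
\[
\|x_i(k+1)-y\|^2+\phi_i(x_i(k+1))\le\phi_i(y).
\]
Summing over $i$ and using $\sum_i a^i_j(k)=1$ yields \eqref{eq:descent}.
\end{proof}

The second lemma is the only place where connectivity is used.

\begin{lemma}\label{lem:path}
Let $\gamma=\eta/(m(T+1))$. For all $\ell\ge0$,
\begin{equation}\label{eq:path}
\gamma D_\ell^2\le\sum_{k\in I_\ell}W_k .
\end{equation}
\end{lemma}

\begin{proof}
Form an undirected graph on the $m(T+1)$ pairs $(i,k)$ with $\ell T\le k\le(\ell+1)T$. Whenever $k\in I_\ell$ and $a^i_j(k)>0$, join $(j,k)$ to $(i,k+1)$ by an edge of length $\|x_i(k+1)-x_j(k)\|$. The squared lengths of all edges add up to at most $\eta^{-1}\sum_{k\in I_\ell}W_k$.

This graph is connected. Indeed, the positive diagonal weights link all copies of the same agent, and by Assumption~\ref{ass:network} every $(j,i)\in E_\infty$ links a copy of $j$ to a copy of $i$. Join two vertices whose iterates are at distance $D_\ell$ by a simple path. The path has fewer than $m(T+1)$ edges, and its length is at least $D_\ell$. The Cauchy--Schwarz inequality now gives \eqref{eq:path}.
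\end{proof}

The third lemma limits what the agents can gain by disagreeing. It does not involve the algorithm.

\begin{lemma}\label{lem:gap}
There is a constant $K\ge0$ such that, for any points $u_i\in X_i$,
\begin{equation}\label{eq:gap}
\sum_i f_i(u_i)-f^*\ge-K\max_i\|u_i-u_1\| .
\end{equation}
\end{lemma}

\begin{proof}
The sum rule \cite[Theorem~23.8]{Rock} states that $\partial(\sum_i h_i)=\sum_i\partial h_i$ for proper convex functions $h_i$ on $\mathbb{R}^n$ whose domains have a common relative interior point. By Assumption~\ref{ass:interior}, it applies to the functions $h_i$ equal to $f_i$ on $X_i$ and to $+\infty$ elsewhere. Fix $x^*\in X^*$. Since $0\in\partial(\sum_i h_i)(x^*)$, there are $g_i\in\partial h_i(x^*)$ with $\sum_i g_i=0$. Then
\[
\sum_i f_i(u_i)-f^*\ge\sum_i g_i^\top(u_i-x^*)=\sum_i g_i^\top(u_i-u_1),
\]
so we may take $K=\sum_i\|g_i\|$.
\end{proof}

\subsection{Algorithm analysis}

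We now prove Theorem~\ref{thm:main}.

\subsubsection{Consensus}
Let $y\in X^*$ and $C_\ell=\sum_{k\in I_\ell}c(k)$. By Lemma~\ref{lem:gap}, $G_{k+1}\ge-KD_\ell$ for $k\in I_\ell$. Summing \eqref{eq:descent} over $I_\ell$ and applying Lemma~\ref{lem:path}, we obtain
\[
V_{(\ell+1)T}(y)+\gamma D_\ell^2\le V_{\ell T}(y)+2KC_\ell D_\ell .
\]
Put $\varepsilon_\ell=2K^2C_\ell^2/\gamma$, so that $2KC_\ell D_\ell\le\frac{\gamma}{2}D_\ell^2+\varepsilon_\ell$. Then, for all $y\in X^*$ and $\ell\ge0$,
\begin{equation}\label{eq:key}
V_{(\ell+1)T}(y)+\frac{\gamma}{2}D_\ell^2\le V_{\ell T}(y)+\varepsilon_\ell .
\end{equation}
The $\varepsilon_\ell$ are summable, because $\sum_\ell C_\ell^2\le T\sum_k c(k)^2<\infty$. Summing \eqref{eq:key} therefore shows that $V_{\ell T}(y)$ is bounded and $\sum_\ell D_\ell^2<\infty$. In particular, $D_\ell\to0$ and the iterates are bounded.

\subsubsection{An optimal cluster point}
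Summing \eqref{eq:descent} gives $2\sum_{k=0}^{N}c(k)G_{k+1}\le V_0(y)$ for every $N$. Since $\sum_k c(k)=\infty$, this forces $\liminf_k G_k\le0$. Choose times $k_r\to\infty$ such that $\limsup_r G_{k_r}\le0$ and $x_1(k_r)$ converges, say to $\hat x$. Let $\ell_r=\lfloor k_r/T\rfloor$. As $D_{\ell_r}\to0$, for every $i$ we have
\begin{equation}\label{eq:cluster}
x_i(k_r)\to\hat x\qquad\text{and}\qquad x_i(\ell_rT)\to\hat x .
\end{equation}
The sets $X_i$ are closed and the functions $f_i$ are continuous, so the first limit gives $\hat x\in X$ and $\sum_i f_i(\hat x)\le f^*$. Thus $\hat x\in X^*$.

\subsubsection{Convergence}
We may now take $y=\hat x$ in \eqref{eq:key}. For every $r$, this gives
\[
\limsup_{\ell\to\infty}V_{\ell T}(\hat x)\le V_{\ell_rT}(\hat x)+\sum_{\ell\ge\ell_r}\varepsilon_\ell .
\]
The right-hand side tends to zero as $r\to\infty$, by the second limit in \eqref{eq:cluster}. Hence $V_{\ell T}(\hat x)\to0$, and
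\[
\max_{k\in I_\ell}\|x_i(k)-\hat x\|\le D_\ell+\sqrt{V_{\ell T}(\hat x)}\to0
\]
for every $i$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}[What the proof uses]\label{rem:general}
Neither the monotonicity of $c(k)$ nor any Lipschitz constant was used. Moreover, Assumptions~\ref{ass:convex}, \ref{ass:compact} and \ref{ass:interior} can be replaced by the following: each $f_i:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous, $X_i=\dom f_i$, and $0\in\sum_i\partial f_i(x^*)$ for some $x^*$. The proximal steps remain well defined, $x^*$ is a minimizer, and the vectors $g_i$ in Lemma~\ref{lem:gap} exist by hypothesis. After \eqref{eq:cluster}, lower semicontinuity gives $\sum_i f_i(\hat x)\le f^*$, and so $\hat x\in X^*$. The rest of the proof is unchanged.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Distributed proximal minimization needs no separate analysis of the consensus dynamics. Strong convexity of the local problems already bounds the edges of a connected agent--time graph, and the resulting recursion \eqref{eq:key} gives both agreement and convergence. The convergence statements for scenario programs in \cite[Corollaries~1 and~2]{MFGP} are instances of Theorem~\ref{thm:main}, so they are covered as well. The probabilistic feasibility bounds of that paper rest on separate arguments, which we have not revisited.

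\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:gap} without the sum rule]
We use the device of moving toward an interior point, as in \cite[Lemma~2]{NOP} and \cite{MFGP}. Let $d=\max_i\|u_i-u_1\|$. If $d=0$, then $u_1\in X$ and \eqref{eq:gap} is clear. Otherwise let $w=(\rho u_1+d\bar x)/(\rho+d)$. For each $i$,
\[
w=\frac{\rho}{\rho+d}\,u_i+\frac{d}{\rho+d}\Big(\bar x+\frac{\rho}{d}(u_1-u_i)\Big).
\]
The point in parentheses is within distance $\rho$ of $\bar x$, so it lies in the closed set $X$. Hence $w\in X_i$ for every $i$, and $\sum_i f_i(w)\ge f^*$. With $R=\diam X_1$ we have $\|w-u_1\|\le Rd/\rho$, and so $\|w-u_i\|\le(1+R/\rho)d$. Being convex and finite on $\mathbb{R}^n$, $f_i$ has a Lipschitz constant $L_i$ on the compact set $X_i$. Thus \eqref{eq:gap} holds with $K=(1+R/\rho)\sum_i L_i$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MFGP}
K.~Margellos, A.~Falsone, S.~Garatti, and M.~Prandini, ``Distributed constrained optimization and consensus in uncertain networks via proximal minimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~5, pp.~1372--1387, 2018. arXiv:1603.02239.

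\bibitem{NO}
A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, pp.~48--61, 2009.

\bibitem{NOP}
A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, pp.~922--938, 2010. arXiv:0802.3922.

\bibitem{RMNP}
L.~Romao, K.~Margellos, G.~Notarstefano, and A.~Papachristodoulou, ``Subgradient averaging for multi-agent optimisation with different constraint sets,'' \emph{Automatica}, vol.~131, 2021. arXiv:1909.04351.

\bibitem{MA}
V.~S. Mai and E.~H. Abed, ``Distributed optimization over directed graphs with row stochasticity and constraint regularity,'' \emph{Automatica}, vol.~102, 2019. arXiv:1806.07081.

\bibitem{LFX}
X.~Li, G.~Feng, and L.~Xie, ``Distributed proximal algorithms for multiagent optimization with coupled inequality constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~66, no.~3, pp.~1223--1230, 2021. arXiv:1907.03245.

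\bibitem{Choi}
W.~Choi, ``On the convergence of the distributed proximal point algorithm,'' arXiv:2305.17383, 2023.

\bibitem{FP}
A.~Falsone and M.~Prandini, ``Distributed decision-coupled constrained optimization via Proximal-Tracking,'' \emph{Automatica}, vol.~135, 2022.

\bibitem{NOOT}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, pp.~2506--2517, 2009. arXiv:0711.4179.

\bibitem{NL}
A.~Nedi\'c and J.~Liu, ``Lyapunov approach to consensus problems,'' arXiv:1407.7585, 2014.

\bibitem{CT}
G.~Chen and M.~Teboulle, ``Convergence analysis of a proximal-like minimization algorithm using Bregman functions,'' \emph{SIAM J. Optim.}, vol.~3, no.~3, pp.~538--543, 1993.

\bibitem{DS}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~1, pp.~36--61, 1991.

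\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed optimization and statistical learning via the alternating direction method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3, no.~1, pp.~1--122, 2011.

\bibitem{Combettes}
P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}. Elsevier, 2001, pp.~115--152.

\bibitem{YLY}
K.~Yuan, Q.~Ling, and W.~Yin, ``On the convergence of decentralized gradient descent,'' \emph{SIAM J. Optim.}, vol.~26, no.~3, pp.~1835--1854, 2016.

\bibitem{Rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
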